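# A short proof of the true identification property of change-point estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The true identification theorem of Ng, Lee and Lee for the modified unbounded and modified bridge penalties is given a short first-order proof. For independent observations with a fixed number of change points, all local solutions in their search space are shown to estimate the number, locations and sizes of the changes consistently. Vector parameters, nuisance parameters and the whole original range of tuning parameters are covered. Besides the original regularity conditions, the population score equations are assumed to have unique, non-degenerate solutions. This is automatic on a convex parameter set without nuisance parameters, and an example shows that the theorem is false if it is simply omitted. One condition on the bridge penalty is removed, and the factor $n^\varepsilon$ in the original rates is eliminated.

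*Keywords:* change point; local solution; non-convex penalty; penalized likelihood

## 1. Introduction

Locating the changes in a sequence of independent observations is a basic task in genetics, econometrics and engineering. Many methods optimize a criterion over segmentations; see, for example, [1,5,7]. An alternative is to give each observation its own parameter and to penalize successive differences. The LASSO penalty then gives a convex problem. Harchaoui and Lévy-Leduc [6] established consistency of the estimated locations when the fitted number of changes is correct. However, Rojas and Wahlberg [11] showed that spurious changes persist when two successive true changes have the same sign.

Ng, Lee and Lee [9] joined a LASSO portion at the origin to the bridge penalty of [4] or the unbounded penalty of [8]. Their main result, Theorem 3.2 of [9], states that every local solution in a certain search space is consistent for the number, locations and sizes of the changes. They call this the true identification property. Their proof uses eight lemmas. These include expansions of restricted local solutions, a classification of regimes into four types, Brownian bridge limits, and a block tridiagonal system that is analyzed separately for the two penalties. We are not aware of another proof.

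In this paper, that machinery is replaced by two perturbations of a local solution. Moving one parameter shows that no fitted jump is too small. Moving a block shows that a fitted jump away from the true change points must be small. The tuning condition of [9] is exactly what makes these two bounds incompatible. The argument is deterministic on a single event and treats both penalties at once.

The ingredients have precedents. Lower bounds for the non-zero differences or entries of local minimizers under non-convex penalties go back to Nikolova [10] and Chen, Xu and Ye [2]. Partial sums of scores and block perturbations are standard for the fused LASSO; see [6,11,12]. The bound on the slope of the penalty at a fitted jump appears, after the expansions, in the proof of Lemma B.4 of [9]. Our contribution is to obtain that bound directly, to turn it into a minimum jump size, and to show that the remaining analysis then becomes unnecessary. The construction of the oracle solution follows Fan and Li [3], as it does in [9]. No result from these papers is used in the proofs.

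One qualification is needed. The proof in [9] presupposes that the population score equations determine the parameters, but this is not among the listed assumptions. Without such a condition the printed theorem is false (Example 3.1), so we state it explicitly.

Section 2 sets up the problem. Section 3 contains the theorem and discusses the identification conditions, and Section 4 concludes. Appendix A gives two elementary facts on local solutions, and Appendix B proves the theorem.

## 2. Change-point problems

### 2.1. Model specification

Let $X_1,\dots,X_n$ be independent with densities $f(x;\theta_i,\phi)$, where $\theta_i\in\Theta\subset\mathbb R^p$ and $\phi\in\Phi\subset\mathbb R^q$. The nuisance parameter $\phi$ may be absent. Fix $k\ge0$ and $0=q^{(0)}<q^{(1)}<\dots<q^{(k+1)}=1$. The true change points are $t_0^{(\ell)}=\lceil nq^{(\ell)}\rceil$, $1\le \ell\le k$. With $t_0^{(0)}=1$ and $t_0^{(k+1)}=n+1$, the true regimes are
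$$T_\ell=\{t_0^{(\ell-1)},\dots,t_0^{(\ell)}-1\},\qquad 1\le\ell\le k+1.$$
On $T_\ell$ the true parameter is $(\theta_0^{(\ell)},\phi_0)$, and $\theta_0^{(\ell)}\ne\theta_0^{(\ell+1)}$.

Write $L_i(\theta,\phi)=-\log f(X_i;\theta,\phi)$. For $i\in T_\ell$, let
$$R_\ell(\theta,\phi)=E\{L_i(\theta,\phi)-L_i(\theta_0^{(\ell)},\phi_0)\}$$
be the Kullback–Leibler divergence from the truth. As usual, $L_i$ and $R_\ell$ are twice continuously differentiable on an open set containing $\Theta\times\Phi$, and derivatives may be taken under the expectation.

We use the following parts of the regularity conditions of [9].

(R1) $\Theta$ and $\Phi$ are compact, and the true values are interior points.

(R2) For $m=1,2$, every $\rho>0$ and $0<\varepsilon<\rho/2$,
$$\sup_{\Theta\times\Phi}\ \max_{t-s\ge n^\rho}(t-s)^{-1/2}\Big\|\sum_{i=s}^t(\nabla^mL_i-E\nabla^mL_i)(\theta,\phi)\Big\|=o_p(n^\varepsilon).$$

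(R3) The eigenvalues of $\nabla^2_{\theta\theta}R_\ell$ are bounded below by a positive constant on $\Theta\times\Phi$.

In [9], (R3) is printed for $\log f$ where $-\log f$ is meant. The conditions there on third derivatives and on $EX_iX_i^T$ are not needed.

For $\vartheta=(\theta^{(1)},\dots,\theta^{(k+1)},\phi)$, put
$$R(\vartheta)=\sum_{\ell=1}^{k+1}(q^{(\ell)}-q^{(\ell-1)})R_\ell(\theta^{(\ell)},\phi).$$
Let $\vartheta_0$ be the true value. Since $R_\ell$ is minimal at the truth, $\nabla R_\ell(\theta_0^{(\ell)},\phi_0)=0$ and $\nabla R(\vartheta_0)=0$. The identification conditions are as follows.

(I1) For each $\ell$ and $\phi\in\Phi$, the map $\nabla_\theta R_\ell(\cdot,\phi)$ has at most one zero in $\Theta$.

(I2) The only zero of $\nabla R$ in $\Theta^{k+1}\times\Phi$ is $\vartheta_0$, and the information matrix $\nabla^2R(\vartheta_0)$ is positive definite.

### 2.2. Penalized likelihood estimation

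For $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, the objective is
$$Q_\lambda(\boldsymbol\theta,\phi)=\sum_{i=1}^nL_i(\theta_i,\phi)+\sum_{t=2}^n\mathcal P_\lambda(\|\theta_t-\theta_{t-1}\|),$$
where
$$\mathcal P_\lambda(z)=\begin{cases}P_\lambda(B)-\lambda^*(B-z),&0\le z\le B,\\ P_\lambda(z),&z>B.\end{cases}$$
The threshold $B>0$ satisfies $n^{-1}P_\lambda'(B)\to\infty$. The function $P_\lambda$ is one of the following.

*Bridge penalty:* $P_\lambda(z)=\lambda z^\gamma$ with $0<\gamma<1$.

*Unbounded penalty:* for $\tau>2$ and $\nu>0$, up to an additive constant,
$$P_\lambda(z)=\lambda\Big\{\frac{z^2}{2\nu g}+\frac{\tau-2}{2\tau}\log g+\frac g\tau\Big\},\qquad g=\frac{2-\tau+\sqrt{(\tau-2)^2+8\tau z^2/\nu}}4.$$
For this penalty we set $\gamma=0$.

**Definition 2.1.** A *local solution* is a point $\hat x\in\Theta^n\times\Phi$ at which $Q_\lambda$ has a local minimum. It is *radially strict* if the radial derivative $\frac{d}{ds}Q_\lambda(\hat x+sh)|_{s=1}$ is positive for all small $h\ne0$.

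Definition 2.1 of [9], with the sign of its inequality corrected, asks for a positive radial derivative at nearby points outside a null set. A radially strict local solution satisfies that definition. Conversely, $Q_\lambda$ is locally Lipschitz, so integration along almost every ray shows that a point satisfying that definition is a local solution. Theorem 3.1 below therefore holds under either definition.

As in Proposition A.2 of [9], minimality refers to a full neighborhood. Constrained minima on the boundary are treated in Remark B.1.

### 2.3. Search space

The *detected regimes* of $\boldsymbol\theta$ are the maximal intervals on which it is constant. Their number is $k'+1$, and their values are $\theta^{(1)},\dots,\theta^{(k'+1)}$. A *detected change point* is an index $t$ with $\theta_t\neq\theta_{t-1}$, and its *jump* is $\|\theta_t-\theta_{t-1}\|$.

The search space $\aleph$ consists of the points of $\Theta^n\times\Phi$ whose detected regimes are all longer than $n^\kappa$ and whose jumps all exceed $n^{-\delta}$. The tuning parameters satisfy:

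(C1) $\lambda=n^\alpha$ and $\lambda^*=n^\beta$, with $\alpha>\gamma/2$ and $\max\{1/2,\alpha\}<\beta<1$.

(C2) $\{(2-\gamma)\beta-\alpha\}/(1-\gamma)<\kappa<1$.

(C3) $0<\delta<(\kappa-\alpha)/(2-\gamma)$.

These are conditions MUB1–MUB3 of [9] when $\gamma=0$, and MBR1–MBR3 when $0<\gamma<1$.

## 3. Main results

### 3.1. True identification property

For a local solution, let $\hat q^{(\ell)}$ be its $\ell$th detected change point divided by $n$.

**Theorem 3.1.** *Assume (R1)–(R3), (I1)–(I2) and (C1)–(C3). For the modified unbounded or modified bridge penalty, there is a constant $C$ such that the following hold simultaneously with probability tending to one.*

(i) *The space $\aleph$ contains a radially strict local solution whose change points are exactly $t_0^{(1)},\dots,t_0^{(k)}$.*

(ii) *Every local solution in $\aleph$ has $k'=k$.*

(iii) *Every local solution in $\aleph$ satisfies*
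$$\max_{\ell\le k}|\hat q^{(\ell)}-q^{(\ell)}|+\max_{\ell\le k+1}\|\hat\theta^{(\ell)}-\theta_0^{(\ell)}\|+\|\hat\phi-\phi_0\|\le Cn^{\beta-1}.$$

These conclusions contain all three parts of Theorem 3.2 of [9], where the rate is $O_p(n^{\beta+\varepsilon-1})$. Condition MBR4, imposed there for the bridge penalty when $p>1$, is not required.

### 3.2. The identification conditions

Condition (I2) records two things that the proof in [9] takes for granted. Convention B.2 there defines the centering values as the solution of the population score equations, which for the true segmentation read $\nabla R=0$. Lemma B.2 there inverts the information for $\phi$ adjusted for $\theta$; given (R3), this amounts to non-singularity of $\nabla^2R(\vartheta_0)$.

Condition (I1) follows from (R3) whenever $\Theta$ is convex. It also follows from (I2) when there is no nuisance parameter.

Both conditions hold automatically in two cases, because $R$ is then strongly convex:

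- $\Theta$ is convex and there is no nuisance parameter.
- $\Theta$ and $\Phi$ are convex, and (R3) holds for the whole Hessian in $(\theta,\phi)$.

Joint convexity is not required, however. For normal means with an unknown common variance, for instance, the score equations force first the true means and then the true variance.

The identification conditions cannot simply be deleted.

**Example 3.1.** Let $X_i=(Y_i,Z_i)$ have independent normal components with unit variances and means $\theta_i+\phi$ and $h(\phi)=\phi^3-3\phi$. Take $\Theta=[-6,6]$, $\Phi=[-2,4]$, $k=1$, $\theta_0^{(1)}=0$, $\theta_0^{(2)}=1$ and $\phi_0=3$. All the regularity conditions listed in [9] hold. Indeed, $\nabla^2_{\theta\theta}L_i=1$, and the centered derivatives of $L_i$ are linear in the Gaussian errors with bounded coefficients.

Use the variables $\mu_i=\theta_i+\phi$ and $\phi$. Up to a constant, $Q_\lambda$ is the normal-mean objective for the $Y_i$ plus $n\{\bar Z-h(\phi)\}^2/2$. By Theorem 3.1 for the normal-mean model, with probability tending to one the first part has a radially strict local solution $\hat{\boldsymbol\mu}$ with the true change point and levels tending to $3$ and $4$.

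Now $\bar Z\to18$ in probability, while $h$ has a non-degenerate local maximum $h(-1)=2$. So the second part has a non-degenerate local minimum at $\phi=-1$. Hence $\hat\theta_i=\hat\mu_i+1$, $\hat\phi=-1$ is a radially strict local solution in $\aleph$. Its levels tend to $4$ and $5$ instead of $0$ and $1$, so conclusion (iii) fails.

## 4. Concluding remarks

The proof explains the form of (C2). A fitted jump of size $z$ lies within distance of order $\lambda^*/z$ of a true change point, and $z$ is at least of order $(\lambda/\lambda^*)^{1/(1-\gamma)}$. Condition (C2) says that the resulting distance is negligible compared with the minimum spacing $n^\kappa$. Condition (C3) serves only to keep the jumps out of the LASSO portion of the penalty. The bound $k'\le k$ does not use (I2). Local solutions outside $\aleph$ are not considered here.

## Appendix A: Local solutions

Both propositions in this appendix are deterministic.

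**Proposition A.1.** *Let $(\hat{\boldsymbol\theta},\hat\phi)$ be a local solution whose regimes have length at least two and whose jumps exceed $B$. Put $g_i=\nabla_\theta L_i(\hat\theta_i,\hat\phi)$, and suppose that $\|g_i\|\le\lambda^*$ for all $i$. Then:*

(a) *every jump $z$ satisfies $P_\lambda'(z)\le2\lambda^*$;*

(b) *every interval $I$ satisfies $\|\sum_{i\in I}g_i\|\le4\lambda^*$.*

**Proof.** (a) Let $t$ be a detected change point with jump $z$, so that $\hat\theta_{t+1}=\hat\theta_t$. Move $\hat\theta_t$ a small distance $s$ toward $\hat\theta_{t-1}$. The jump shrinks to $z-s$, and a new difference of size $s$ appears between $t$ and $t+1$. The right derivative of $Q_\lambda$ at $s=0$ is non-negative, so
$$0\le\|g_t\|-P_\lambda'(z)+\lambda^*.$$

(b) Translate all $\hat\theta_i$, $i\in I$, at unit speed in a common direction. Only the differences at the two ends of $I$ change. The penalty on each changes at rate at most $2\lambda^*$: the rate is $\lambda^*$ for a zero difference, and (a) applies to a jump. Now choose the direction opposite to $\sum_{i\in I}g_i$. □

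**Proposition A.2.** *Let $F(\vartheta,v)$, with $v=(v_t)$, be twice continuously differentiable near $(\hat\vartheta,0)$. Suppose that at this point $\nabla_\vartheta F=0$, $\nabla_{\vartheta\vartheta}^2F$ is positive definite, and $\|\nabla_{v_t}F\|\le\lambda^*/2$ for all $t$. Then $F+\lambda^*\sum_t\|v_t\|$ has a radially strict local minimum at $(\hat\vartheta,0)$.*

**Proof.** Write $\|v\|_1=\sum_t\|v_t\|$ and let $(h,v)\to0$. Expand $\nabla F$ to first order. Every second-order term that involves $v$ is $o(\|v\|_1)$, so the radial derivative satisfies
$$\langle\nabla F(\hat\vartheta+h,v),(h,v)\rangle+\lambda^*\|v\|_1\ \ge\ \tfrac12\lambda^*\|v\|_1+h^T\nabla^2_{\vartheta\vartheta}F(\hat\vartheta,0)h-o(\|v\|_1+\|h\|^2).$$
This is positive for small $(h,v)\ne0$. □

## Appendix B: Proof of the main theorem

### B.1. Conventions

Throughout, $n$ is large. The positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on $n$, the data or the local solution.

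Fix $b$ with $\max\{1/2,\alpha\}<b<\beta$. Let $E_n$ be the event that
$$\Big\|\sum_{i\in I}\nabla^mL_i(\theta,\phi)-|I|\,\nabla^mR_\ell(\theta,\phi)\Big\|\le n^b\tag{B.1}$$
for $m=1,2$, all $\ell$, all intervals $I\subset T_\ell$ and all $(\theta,\phi)\in\Theta\times\Phi$. By Lemma B.1, $P(E_n)\to1$. All arguments in Section B.2 take place on $E_n$.

Given a local solution, a *cell* is a non-empty intersection $I$ of a detected regime and a true regime. The fitted value on $I$ is denoted by $\hat\theta_I$.

### B.2. Proofs

**Proof of Theorem 3.1(ii) and (iii).** Fix a local solution in $\aleph$. Its jumps exceed $B$ by Lemma B.2. By (B.1) with $|I|=1$, we have $\|g_i\|\le n^b+C\le\lambda^*$. Thus Proposition A.1 applies. Part (a) and Lemma B.2 show that every jump satisfies
$$z\ge c(\lambda/\lambda^*)^{1/(1-\gamma)}.\tag{B.2}$$
Part (b) and (B.1) show that every cell $I\subset T_\ell$ satisfies
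$$|I|\,\|\nabla_\theta R_\ell(\hat\theta_I,\hat\phi)\|\le5\lambda^*.\tag{B.3}$$
By Lemma B.3(a), any two cells $I,J$ in the same true regime therefore satisfy
$$\min\{|I|,|J|\}\,\|\hat\theta_I-\hat\theta_J\|\le C\lambda^*.\tag{B.4}$$

*Step 1: $k'\le k$.* Let $t$ be a detected change point with jump $z$. By (B.2) and (C2),
$$\lambda^*/z\le Cn^{\{(2-\gamma)\beta-\alpha\}/(1-\gamma)}=o(n^\kappa).$$
We claim that
$$t\text{ lies within distance }C\lambda^*/z\text{ of a true change point.}\tag{B.5}$$
Suppose that $t$ is not itself a true change point. Then the cells containing $t-1$ and $t$ lie in the same true regime. By (B.4), the shorter one has length at most $C\lambda^*/z<n^\kappa$, so it is not a whole detected regime. One of its ends is at $t$, so the other must be at a true change point. This proves (B.5).

Detected change points are more than $n^\kappa$ apart. Hence (B.5) assigns distinct true change points to distinct detected ones, and $k'\le k$.

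*Step 2: the fitted values.* There are now at most $2k+1$ cells. Let $I_\ell$ be a longest cell in $T_\ell$, so that $|I_\ell|\ge cn$. Put
$$\tilde\vartheta=(\hat\theta_{I_1},\dots,\hat\theta_{I_{k+1}},\hat\phi).$$
By (B.3), the $\theta$-components of $\nabla R(\tilde\vartheta)$ are $O(\lambda^*/n)$.

For the $\phi$-component, take any cell $I\subset T_\ell$. Since $\nabla_\phi R_\ell$ is Lipschitz on $\Theta\times\Phi$, (B.1) and (B.4) give
$$\sum_{i\in I}\nabla_\phi L_i(\hat\theta_I,\hat\phi)=|I|\,\nabla_\phi R_\ell(\hat\theta_{I_\ell},\hat\phi)+O(\lambda^*).$$
Sum over all cells. The left side becomes $\nabla_\phi Q_\lambda=0$, and the right side becomes $n\nabla_\phi R(\tilde\vartheta)+O(\lambda^*)$. Thus $\nabla R(\tilde\vartheta)=O(\lambda^*/n)$, and Lemma B.3(b) yields
$$\|\tilde\vartheta-\vartheta_0\|\le C\lambda^*/n.\tag{B.6}$$

*Step 3: the number and the locations.* By (B.6), $\|\hat\theta_{I_\ell}-\hat\theta_{I_{\ell+1}}\|\ge c$ for $1\le\ell\le k$. So there is a detected change point between each pair $I_\ell,I_{\ell+1}$. Together with Step 1, this gives $k'=k$ and $\hat\theta^{(\ell)}=\hat\theta_{I_\ell}$. Hence (B.6) is the required bound on the parameters.

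All jumps are now at least $c$, so the distance in (B.5) is at most $C\lambda^*$. The assignment in Step 1 is injective and order preserving, so it matches the $\ell$th detected change point with the $\ell$th true one. Therefore $|\hat q^{(\ell)}-q^{(\ell)}|\le Cn^{\beta-1}$. □

**Proof of Theorem 3.1(i).** We make a linear change of coordinates. Let $\vartheta$ consist of the values of $\boldsymbol\theta$ at the first index of each $T_\ell$, together with $\phi$. Let $v_t=\theta_t-\theta_{t-1}$ whenever $t-1$ and $t$ lie in the same true regime. Define
$$F(\vartheta,v)=\sum_{i=1}^nL_i(\theta_i,\phi)+\sum_{\ell=1}^kP_\lambda\big(\|\theta_{t_0^{(\ell)}}-\theta_{t_0^{(\ell)}-1}\|\big).$$

By (R1) and (I2), there is a fixed closed ball $U\subset\Theta^{k+1}\times\Phi$ centered at $\vartheta_0$ on which the eigenvalues of $\nabla^2R$ and the distances $\|\theta^{(\ell)}-\theta^{(\ell+1)}\|$ are all at least $c$. Near $U\times\{0\}$, the function $F$ is twice continuously differentiable and
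$$Q_\lambda=F+\lambda^*\sum_t\|v_t\|+\text{constant}.$$
On $U\times\{0\}$, the $k$ penalty terms in $F$ have first and second partial derivatives of order $\lambda\le n^b$. So (B.1) gives, uniformly on $U$,
$$\nabla^m_\vartheta F(\vartheta,0)=n\nabla^mR(\vartheta)+O(n^b),\qquad m=1,2.$$
In particular, the Hessian of $F(\cdot,0)$ has eigenvalues at least $cn$ on $U$, and its gradient at $\vartheta_0$ is $O(n^b)$.

Let $\hat\vartheta$ minimize $F(\cdot,0)$ over $U$, and put $r=\|\hat\vartheta-\vartheta_0\|$. Then
$$0\ge F(\hat\vartheta,0)-F(\vartheta_0,0)\ge cnr^2-Cn^br,$$
so $r=O(n^{b-1})$. Hence $\hat\vartheta$ is interior to $U$, and $\nabla_\vartheta F(\hat\vartheta,0)=0$.

For $t\in T_\ell$, changing $v_t$ translates the $\theta_i$ with $i\in T_\ell$ and $i\ge t$. By (B.1) and $\nabla R_\ell(\theta_0^{(\ell)},\phi_0)=0$,
$$\nabla_{v_t}F(\hat\vartheta,0)=\sum_{i\in T_\ell,\ i\ge t}\nabla_\theta L_i(\hat\theta^{(\ell)},\hat\phi)+O(\lambda)=O(nr+n^b)=O(n^b).$$
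This is at most $\lambda^*/2$ in norm. By Proposition A.2, $(\hat\vartheta,0)$ is a radially strict local solution. Its regimes are the $T_\ell$ and its jumps are at least $c$, so it belongs to $\aleph$. □

**Remark B.1.** In the two convex cases of Section 3.2, parts (ii) and (iii) also cover local minima relative to $\Theta^n\times\Phi$ that lie on its boundary. The move in Proposition A.1(a) is feasible. Moving a cell $I\subset T_\ell$ toward any $a\in\Theta$ replaces (B.3) by
$$\langle\nabla_\theta R_\ell(\hat\theta_I,\hat\phi),\hat\theta_I-a\rangle\le5\lambda^*\|\hat\theta_I-a\|/|I|.$$
Adding this for $(I,a=\hat\theta_J)$ and $(J,a=\hat\theta_I)$ gives (B.4), by (R3). In Step 2, take $a=\theta_0^{(\ell)}$ and move $\hat\phi$ toward $\phi_0$. This gives $\langle\nabla R(\tilde\vartheta),\tilde\vartheta-\vartheta_0\rangle\le C(\lambda^*/n)\|\tilde\vartheta-\vartheta_0\|$, and (B.6) follows from strong convexity.

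### B.3. Technical lemmas

**Lemma B.1.** $P(E_n)\to1$.

**Proof.** Apply (R2) with $\rho=1/2$ and $\varepsilon<\min\{1/4,b-1/2\}$. The centered sums over intervals of length at least $n/2$ are then uniformly $o_p(n^b)$. Let $S_t$ be the centered sum over $1,\dots,t$. Then $S_n$ is such a sum, and so is one of $S_t$ and $S_n-S_t$. Hence $S_t=o_p(n^b)$ uniformly in $t$ and the parameters. Every centered interval sum is a difference of two of the $S_t$. □

**Lemma B.2.** *For both penalties, $P'_\lambda(z)\ge c\lambda z^{\gamma-1}$ for all $z>0$, and $B<n^{-\delta}$ for large $n$.*

**Proof.** For the bridge penalty, $P_\lambda'(z)=\lambda\gamma z^{\gamma-1}$. For the unbounded penalty, $g$ solves $2g^2+(\tau-2)g=\tau z^2/\nu$. This says that the partial derivative in $g$ of the expression defining $P_\lambda$ vanishes. Therefore
$$P_\lambda'(z)=\frac{\lambda z}{\nu g}=\frac{\lambda}{2\tau}\Big\{\frac{\tau-2}{z}+\sqrt{\frac{(\tau-2)^2}{z^2}+\frac{8\tau}{\nu}}\Big\}.$$
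In both cases the lower bound holds, $P_\lambda'$ is decreasing, and $P_\lambda'(z)\le C\lambda z^{\gamma-1}$ for $z\le1$. By (C2) and (C3),
$$P_\lambda'(n^{-\delta})\le Cn^{\alpha+\delta(1-\gamma)}=o(n).$$
Since $n^{-1}P_\lambda'(B)\to\infty$, it follows that $B<n^{-\delta}$. □

**Lemma B.3.** (a) *For all $\ell$, all $a,a'\in\Theta$ and all $\phi\in\Phi$,*
$$\|a-a'\|\le C\{\|\nabla_\theta R_\ell(a,\phi)\|+\|\nabla_\theta R_\ell(a',\phi)\|\}.$$

(b) *For all $\vartheta\in\Theta^{k+1}\times\Phi$, $\|\vartheta-\vartheta_0\|\le C\|\nabla R(\vartheta)\|$.*

**Proof.** (a) On a convex set where the Hessian in $\theta$ is bounded below, the inequality follows by integrating along the segment from $a$ to $a'$. By (R3), it thus holds in a neighborhood of each point of $\Theta\times\Phi$.

Suppose that the ratio of $\|a-a'\|$ to the sum in braces tends to infinity along a sequence. Then both gradients tend to zero. By compactness and (I1), along a subsequence $\phi$ converges and $a,a'$ have a common limit. This contradicts the local inequality.

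(b) Near $\vartheta_0$, use Taylor expansion and the non-singularity of $\nabla^2R(\vartheta_0)$. Away from $\vartheta_0$, compactness and (I2) bound $\|\nabla R\|$ below by a positive constant. □
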